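# Varying Norms and Constraints: A Proof in Homogeneous Coordinates

Claude

*Autonomous unpublished manuscript*

A short proof is given of Dunham's theorem on finite-dimensional linear approximation: if seminorms converge pointwise to a norm, and constraint sets converge in Kuratowski's sense to a nonempty set, then best parameters have accumulation points, all of them best in the limit problem.

Fix an element $f$ and linearly independent elements $\phi_1,\dots,\phi_n$ of a real or complex linear space $C$. For a parameter $A=(a_1,\dots,a_n)$ write

$$L(A)=\sum_{i=1}^n a_i\phi_i,\qquad |A|=\sum_{i=1}^n|a_i|.$$

For $k=0,1,2,\dots$ we are given a seminorm $\|\cdot\|_k$ on $C$ and a nonempty set $K_k$ of parameters. A member of $K_k$ is *best in the $k$-problem* if it minimizes $\|f-L(A)\|_k$ over $A\in K_k$.

The theorem below is due to Dunham [1], and its unconstrained case to Kripke [2]. Dunham proves first that the best parameters are bounded and then that their limits are best. We obtain both facts from one inequality, using only the Bolzano–Weierstrass theorem.

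**THEOREM.** *Assume that*

(a) *$\|\cdot\|_0$ is a norm, and $\|g\|_k\to\|g\|_0$ for all $g\in C$;*

(b) *every accumulation point of a sequence $D^k\in K_k$ belongs to $K_0$;*

(c) *every $D\in K_0$ is the limit of a sequence $D^k\in K_k$.*

*If $A^k$ is best in the $k$-problem for each $k\ge1$, then accumulation points of $\{A^k\}$ exist, and each of them is best in the $0$-problem.*

*Proof.* Along any sequence of indices $k\to\infty$,

$$t_k\to t,\ \ B^k\to B\quad\Longrightarrow\quad \|t_kf-L(B^k)\|_k\to\|tf-L(B)\|_0. \tag{1}$$

Indeed, $\|t_kf-L(B^k)\|_k$ differs from $\|tf-L(B)\|_k$ by at most $|t_k-t|\,\|f\|_k+\sum_i|b_i^k-b_i|\,\|\phi_i\|_k$, so (1) follows from (a).

It suffices to show that every subsequence of $\{A^k\}$ has a further subsequence converging to a best parameter of the $0$-problem. Put $t_k=1/(1+|A^k|)$. As $t_k+|t_kA^k|=1$, we can refine the given subsequence so that

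$$t_k\to t\ge0,\qquad t_kA^k\to B,\qquad t+|B|=1.$$

Given $D\in K_0$, choose $D^k\to D$ as in (c). Since $A^k$ is best,

$$\|t_kf-L(t_kA^k)\|_k=t_k\|f-L(A^k)\|_k\le t_k\|f-L(D^k)\|_k.$$

Applying (1) at both ends gives

$$\|tf-L(B)\|_0\le t\,\|f-L(D)\|_0\qquad\text{for all }D\in K_0. \tag{2}$$

As $K_0$ is nonempty, $t=0$ would force $L(B)=0$ and so $B=0$, whereas $t+|B|=1$. Thus $t>0$, and $A^k\to B/t$ along the subsequence. This limit lies in $K_0$ by (b), and (2) divided by $t$ says that it is best. ∎

*Remark.* The two supplements to the theorem in [1] follow at once. Along the subsequence just constructed, (1) shows that $\|f-L(A^k)\|_k$ tends to the minimum error of the $0$-problem. Every subsequence contains such a subsequence, so the whole sequence of errors has this limit. Likewise, if the $0$-problem has only one best parameter $A^0$, then $A^k\to A^0$, and hence $\|L(A^k)-L(A^0)\|_0\to0$.

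*Remark.* The sets $K_k$ are assumed closed in [1], but we have not used this. It is also enough that $A^k\in K_k$ come within $\varepsilon_k\to0$ of the infimal error in the $k$-problem, since the extra term $t_k\varepsilon_k$ disappears in the passage to (2).

The ingredients of the proof are old. The estimate behind (1) is used several times in [1], as is the classical device of rescaling the parameters. Adjoining directions to $n$-space, here the pairs $(t,B)$ with $t=0$, is the cosmic compactification of Rockafellar and Wets [4; 5, Chap. 3]. The simplification comes from keeping the scale factor $t_k$ as a coefficient of $f$ and passing to the limit in the optimality inequality itself. In [1] the rescaling is applied only to a hypothetical unbounded sequence, and $f$ is split off by the triangle inequality. The rescaled limit can then give nothing but boundedness, and optimality needs a second argument by contradiction, with its own estimates. In (2), boundedness is the exclusion of $t=0$, and optimality is the case $t>0$.

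Two other routes to the theorem are available from standard results. One uses the fact that finite convex functions converging pointwise on Euclidean space converge uniformly on compact sets [3, Theorem 10.8]. With compactness of the unit sphere, this gives $(1-\varepsilon)\|g\|_0\le\|g\|_k\le(1+\varepsilon)\|g\|_0$ on the span of $f,\phi_1,\dots,\phi_n$ for large $k$. One then bounds $\{A^k\}$, extracts a limit and compares errors. The other route verifies that the constrained error functions epi-converge, which makes every accumulation point best (see Royset [6, Proposition 3.4 and Theorem 3.7(a)]). The existence of an accumulation point must then be proved separately. The proof above needs no uniform convergence, comparison of norms, or preliminary bound on $\{A^k\}$. I have not seen the two steps merged in this way for this theorem, although I know Kripke's paper only through the account in [1].

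## APPENDIX: THE HYPOTHESES ON THE CONSTRAINTS

Conditions (b) and (c) say that $K_k\to K_0$ in the sense of Kuratowski. They are the second and third sentences of the theorem in [1], in the form in which the proof there uses them: the second is applied to a subsequence, and "limit point" in the third means the limit of a whole sequence. Each sentence could be read more weakly, but the statement would then be false, so nothing has been lost in our formulation.

To see this, let $C=\mathbb R$, $n=1$ and $f=\phi_1=1$, and let every seminorm be the absolute value. For $k\ge1$ take $K_k=\{0\}$ if $k$ is odd and $K_k=\{0,1\}$ if $k$ is even. The best parameters are alternately $0$ and $1$.

EXAMPLE 1. Let $K_0=\{0\}$. Then (c) holds, and every convergent whole sequence $D^k\in K_k$ has its limit in $K_0$. But the accumulation point $1$ of $\{A^k\}$ is not in $K_0$. Thus (b) must cover subsequences.

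EXAMPLE 2. Let $K_0=\{0,1\}$. Then (b) holds, and each point of $K_0$ is an accumulation point of a sequence $D^k\in K_k$. But the accumulation point $0$ of $\{A^k\}$ is not best in the $0$-problem. Thus "limit" in (c) cannot be replaced by "accumulation point."
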